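# Learning Unitary Dynamics without Observability: Gate Sets, Orthogonal Automata, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a partially observed system on all input sequences usually need a conditioning assumption. It appears as observability in reinforcement learning, as a singular value bound in automata learning, and as informational completeness in quantum tomography. Some assumption is necessary, because a system that erases its state can hide a combination lock. Closed quantum systems and orthogonal recurrences erase nothing, which raises the question of whether they need any such assumption.

We show that they do not. Every $D$-dimensional orthogonal automaton, and hence every unitary gate set with unknown preparation and measurement, can be learned on all inputs of length at most $L$ in polynomial time from noisy, non-adaptive experiments. The main tool is an inequality that bounds the output on any short word by the mean squared output on random words of length about $DL^2$, with no spectral gap assumed. Two lower bounds match this result up to logarithmic factors. For a fixed alphabet, every learner with polynomial sample complexity needs experiments of length $\widetilde\Omega(DL^2)$, even if it is adaptive. For systems that lose volume, polynomial learnability ends at a loss of $\widetilde\Theta(L^{-2})$ per step.

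## 1 Introduction

Many learning problems concern a black box with a hidden state. The learner resets the box, feeds it a word, and receives one noisy output. It then wants to predict the output on every word of length at most $L$. Accuracy on typical words is not enough, since the words later chosen by a planner or a circuit compiler are rarely typical.

Polynomial guarantees are known when the hidden state is easy to probe. Spectral algorithms depend on the smallest nonzero singular value of a Hankel matrix (Hsu et al., 2012; Balle et al., 2014). Partially observable reinforcement learning uses revealing conditions (Q. Liu et al., 2022). Gate set tomography needs informationally complete preparations and measurements (Blume-Kohout et al., 2017). The standard justification is the *combination lock*, which responds to one secret word and forgets its progress after any wrong letter.

Permutation automata cannot forget, and they are efficiently learnable (Rivest and Schapire, 1994), because a random walk covers their state graph quickly. That argument fails for unitary dynamics, where the orbit can be infinite and the spectral gap arbitrarily small. This leaves the following question.

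> *Can an arbitrary unitary system be learned on all short words from polynomially many noisy experiments?*

To our knowledge, no polynomial bound was known even with unlimited computation. We answer the question affirmatively and determine how long the experiments must be. Our results are as follows.

- **Random words control all short words (Section 3).** For a $D$-dimensional orthogonal automaton $f$ with $A$ letters, and a uniformly random word $u$ of geometric length with mean $N$,
$$f(w)^2\le D\,e^{|w|\sqrt{2AD/N}}\;\mathbb E f(u)^2\qquad\text{for every word }w.$$
As a result, least squares on $\widetilde O(AD^3/\varepsilon^2)$ random words is uniformly $\varepsilon$-accurate.
- **A polynomial-time algorithm (Section 4).** The usual truncated spectral algorithm, run on long random prefixes and suffixes, is uniformly accurate with no dependence on singular values.
- **Sharp thresholds (Section 4.1).** Both the experiment length $DL^2$ and the tolerated volume loss $L^{-2}$ are optimal up to logarithmic factors among all adaptive learners.
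- **Gate set tomography without informational completeness (Section 5).** Any $A$ unknown unitaries in dimension $d$ can be learned on all circuits of depth at most $L$ from $\widetilde O(Ad^4/\varepsilon^2)$ shots. With polynomially many shots, this takes polynomial time.

### 1.1 Related work

**Learning automata.** Weighted automata are learnable from exact value and equivalence queries (Beimel et al., 2000), but polynomially many noisy samples cannot simulate exact values. The closest results to ours treat permutation automata (Rivest and Schapire, 1994) and noisy automata with small cover time (Ron and Rubinfeld, 1997). Both concern finite state spaces.

**Partially observable systems.** F. Chen et al. (2022) formulate all-policy model estimation and reduce it to estimation under an exploration distribution. Our goal is its open-loop version, and Theorem 3 is a reduction of this kind. Their bounds for partially observable classes depend on revealing or stability parameters. A. Liu and Moitra (2024), extending Kakade et al. (2023), learn any low-rank distribution from conditional queries. Their total variation guarantee averages over words and does not control the worst one.

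**Gate set tomography.** Huang et al. (2022) study learning when all quantum operations are unknown. Their efficient worst-case guarantees use complete families of states and measurements, or approximately known operations. Helsen et al. (2021) estimate noise from random sequences of gates whose ideal versions are known. Nöller et al. (2024) certify particular gate sets under a dimension assumption. We assume no target gate set, universality, or access to inverses.

**Related techniques.** Theorem 1 is a linear-algebraic counterpart of the cover-time bound of Aleliunas et al. (1979). For one letter, related inequalities are known for sums of exponentials (Borwein and Erdélyi, 2006; X. Chen et al., 2016). Comparing quadratic forms through determinants is also a step in Kleiner (2010). The two-level case of Lemma C.1 is a weak form of the nonlinear Plancherel inequality (Alexis et al., 2024), and its proof resembles the recording method of Zhandry (2019).

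## 2 Preliminaries

**Models.** A *model* of dimension $D$ is a tuple $M=(\alpha,(T_a)_{a\in[A]},\beta)$ with $\alpha,\beta\in\mathbb R^D$ and $T_a\in\mathbb R^{D\times D}$. For a word $w=a_1\cdots a_t$, define
$$T_w=T_{a_t}\cdots T_{a_1},\qquad f^M(w)=\alpha^\top T_w\beta .$$
We write $\|\cdot\|$ for the Euclidean and operator norms. We assume $\|T_a\|\le1$, $\|\beta\|\le1$, $\|\alpha\|\le R$ for some $R\ge1$, and $|f^M|\le1$. The *dissipation* of $M$ is its largest one-step loss of log-volume,
$$\kappa(M)=\max_a\log\frac1{|\det T_a|}.$$
It is zero exactly when all $T_a$ are orthogonal. In that case $M$ is an *orthogonal automaton*.

**Learning goal.** An *experiment* submits a word $u$ and returns a fresh observation $y\in[-1,1]$ with mean $f(u)=f^{M^\star}(u)$, where $M^\star$ is unknown. Given $D$, $R$, an integer $L\ge3$ and $\varepsilon\in(0,1)$, the learner must output $\hat f$ with
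$$\operatorname{Err}_L(\hat f):=\max_{|w|\le L}|\hat f(w)-f(w)|\le\varepsilon .$$
Experiments may be longer than $L$. Running times assume real arithmetic and singular value decompositions, and $\widetilde O$ hides logarithmic factors.

**Random words.** Let $\mu_N$ be the law of a word with independent uniform letters and
$$\Pr(|u|=t)=p(1-p)^t,\qquad t\ge0,\qquad p=\frac1{N+1}.$$
The mean length is $N$. With probability at least $1-\delta$, each of $n$ such words has length at most $(N+1)\log(n/\delta)$.

## 3 Worst-case accuracy via random words

Our upper bounds rest on the following inequality.

**Theorem 1 (From random words to all words).** *Let $M$ have dimension $D$ and dissipation at most $\kappa$. For $N>0$, put $D_N=D+2\kappa N$. Then every word $w$ satisfies*
$$f^M(w)^2\le D_N\exp\!\Big(|w|\sqrt{2AD_N/N}\Big)\;\mathbb E_{u\sim\mu_N}f^M(u)^2 .$$
*No bound on $\alpha$, $\beta$ or $f^M$ is needed.*

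When $N=ADL^2$ and $\kappa\le1/(AL^2)$, the factor on the right is $O(D)$ for all $|w|\le L$. The factor $D$ cannot be improved. A cyclic shift computes the indicator that $D$ divides $|u|$, whose mean square tends to $1/D$ as $N\to\infty$.

The random walk need not be close to mixed after $N$ steps. We only use that its covariance ellipsoid is almost invariant.

**Lemma 2 (An almost invariant ellipsoid).** *In the setting of Theorem 1, let $\lambda>0$ and*
$$\Lambda=\mathbb E_{u\sim\mu_N}\big[T_u\beta\beta^\top T_u^\top\big]+\lambda I.$$
*Then*
$$\beta\beta^\top\preceq D_N\Lambda,\qquad T_a\Lambda T_a^\top\preceq e^{\sqrt{2AD_N/N}}\,\Lambda\quad\text{for all }a .$$

The geometric length ensures that the *average* of the matrices $T_a\Lambda T_a^\top$ barely exceeds $\Lambda$. Each of them also has nearly the same determinant as $\Lambda$. Strict concavity of $\log\det$ then forces each one to be close to $\Lambda$. The proofs are in Appendix B.1.

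**Algorithm and theoretical guarantee.** Draw $u_1,\dots,u_n\sim\mu_N$ independently, observe $y_1,\dots,y_n$, and minimize $\sum_i(f^M(u_i)-y_i)^2$ over a class $\mathcal M\ni M^\star$. Let $\mathcal N(\rho)$ be the smallest size of a $\rho$-net of $\mathcal M$, contained in $\mathcal M$, for the norm
$$\max\{\|\alpha\|/R,\ \|\beta\|,\ \max_a\|T_a\|\}.$$
The volume bound for packings gives $\mathcal N(\rho)\le(1+2/\rho)^{AD^2+2D}$.

**Theorem 3 (Least squares is uniformly accurate).** *Suppose all models in $\mathcal M$ have dimension $D$ and dissipation at most $1/(AL^2)$. Let $N=ADL^2$, $\delta\in(0,1/2)$ and $\rho=\delta/(Rn(N+2))$. With probability at least $1-2\delta$, every $\widehat M\in\mathcal M$ whose training loss is at most that of $M^\star$ satisfies*
$$\operatorname{Err}_L(f^{\widehat M})\le C\sqrt{\frac{D\log(\mathcal N(\rho)/\delta)}{n}},$$
*where $C$ is an absolute constant.*

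Thus $\widetilde O(AD^3/\varepsilon^2)$ experiments suffice, and their number grows only logarithmically with $L$. The proof is in Appendix B.2.

## 4 Efficient learning via the spectral algorithm

The least squares problem above is not convex. For an efficient method we use the spectral algorithm (Hsu et al., 2012; Balle et al., 2014), whose quantum form is linear gate set tomography. What is new is the distribution of experiments and the analysis.

**Algorithm 1 (Spectral learning with long random words).** *Input:* $N$, $n$, and a threshold $\tau$.

1. Draw prefixes $u_1,\dots,u_n$ and suffixes $v_1,\dots,v_n$ independently from $\mu_N$.
2. Let $n\widehat H_{ij}$ be one observation on $u_jv_i$. For each letter $a$, let $n(\widehat H_a)_{ij}$ be one observation on $u_jav_i$.
3. Let $\sqrt n\,\hat h_i$ be the average of $n$ observations on $v_i$, and $\sqrt n\,\hat g_j$ the average of $n$ observations on $u_j$.
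4. Let $K$ be the pseudoinverse of the matrix obtained from $\widehat H$ by zeroing all singular values at most $\tau$.
5. Set $\widehat T_a=K\widehat H_a$ and $\hat\beta=K\hat h$. Output $\hat f(w)=\hat g^\top\widehat T_w\hat\beta$.

We state the guarantee for $R=1$. For general $R$, divide the observations and $\varepsilon$ by $R$, and rescale the output.

**Theorem 4 (Polynomial-time learning).** *Suppose $R=1$ and $\kappa(M^\star)\le1/(AL^2)$. For $\delta\in(0,1/2)$ and a large absolute constant $C_0$, set*
$$\xi=\frac{\varepsilon}{2000DL^2},\qquad N=ADL^2,\qquad\tau=10L\xi,\qquad n=\Big\lceil\frac{C_0L^2}{\xi^2}\log\frac{ADL}{\varepsilon\delta}\Big\rceil .$$
*Algorithm 1 makes $(A+3)n^2$ non-adaptive experiments. With probability at least $1-\delta$:*

- *all experiments have length $\widetilde O(ADL^2)$;*
- *the running time is $\operatorname{poly}(A,D,L,1/\varepsilon,\log(1/\delta))$;*
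- *$\hat f$ is a weighted automaton of dimension at most $D$ with $\operatorname{Err}_L(\hat f)\le\varepsilon$.*

The Hankel matrix may have arbitrarily small nonzero singular values, and no gap is needed near $\tau$. Discarding small directions can ordinarily make the learned recurrence unstable. Here Lemma 2 gives $\|\widehat T_a\|\le e^{2/L}$, so errors accumulate only additively over $L$ steps. The proof is in Appendix C.1.

### 4.1 Lower bounds

Theorems 3 and 4 use experiments much longer than the words they predict, and they tolerate little dissipation. Both restrictions are necessary.

**Theorem 5 (Thresholds for length and dissipation).** *Let $A=4$ and $R=1$. Let $k$ be an integer with $k\ge\log_2(DL^2)$ and $(4k)^4\le\min\{D,L\}$. An adaptive learner that achieves $\operatorname{Err}_L\le1/20$ with probability at least $2/3$ needs at least $2^{k-1}$ experiments in each of the following settings.*

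1. *It must succeed on all orthogonal automata of dimension $D$, using experiments of length at most $DL^2/(2^{15}k^7)$.*
2. *It must succeed on all models of dimension $D$ and dissipation at most $2^{15}k^8/L^2$, using experiments of any length.*

Taking $k=\lceil(\log_2(DL^2))^2\rceil$ makes the bound superpolynomial. This choice is allowed whenever $D$ and $L$ both exceed a fixed polylogarithm of $DL$. In that range, for a fixed alphabet with at least four letters, the optimal experiment length is $\widetilde\Theta(DL^2)$ and the critical dissipation is $\widetilde\Theta(L^{-2})$.

The hard instance has two parts. The first is a ladder of weakly coupled levels with unknown phases. An input that knows the phases climbs it in about $L$ steps, whereas an input that does not needs about $L^2$. The second is a reversible delay device that slows such an input by a further factor of about $D$. The proof is in Appendix C.2.

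## 5 Instantiation: gate sets and orthogonal recurrences

A *unitary gate set* consists of a density matrix $\varrho$ on $\mathbb C^d$, unitaries $U_1,\dots,U_A$, and an effect $0\preceq E\preceq I$. The circuit $w$ accepts with probability $\operatorname{tr}(EU_w\varrho U_w^\dagger)$. This includes measure-once quantum finite automata (Moore and Crutchfield, 2000).

**Corollary 6 (Gate set tomography).** *For any unknown unitary gate set, the acceptance probabilities of all circuits of depth at most $L$ can be learned to error $\varepsilon$, with high probability, using non-adaptive circuits of depth $\widetilde O(Ad^2L^2)$. Least squares needs $\widetilde O(Ad^4/\varepsilon^2)$ shots, and Algorithm 1 takes polynomial time. Conversely, Theorem 5(1) holds for gate sets with $D=d-1$.*

Table 1 gives further instances of Theorem 3. Theorem 4 applies to every row. The proofs are in Appendix D.

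| Model class | Mean word length | Experiments for least squares |
|---|---|---|
| Orthogonal recurrence in $\mathbb R^D$ | $ADL^2$ | $AD^3/\varepsilon^2$ |
| Recurrence with $r$ reflections per letter | $ADL^2$ | $ArD^2/\varepsilon^2$ |
| Unitary gate set on $\mathbb C^d$ | $Ad^2L^2$ | $Ad^4/\varepsilon^2$ |
| Noisy $S$-state permutation automaton | $ASL^2$ | $AS^2/\varepsilon^2$ |

*Table 1: Guarantees for all words of length at most $L$, omitting logarithmic factors.*

## 6 Conclusion

Conservation of volume can replace observability when learning a partially observed linear system. It gives polynomial-time learning on all short inputs, and the required experiment length and the allowed volume loss are tight up to logarithmic factors.

Three questions remain. The efficient algorithm uses $\widetilde O(AD^4L^{12}/\varepsilon^4)$ experiments, far more than least squares, and we do not know how much of this gap is necessary. It returns a weighted automaton, so efficiently recovering a physical gate set of the same dimension is open. For gate sets, the exponent of $L$ in the depth is tight, but the dependence on dimension lies between $d$ and $d^2$.

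## References

- R. Aleliunas, R. Karp, R. Lipton, L. Lovász, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. FOCS, 1979.
- M. Alexis, G. Mnatsakanyan, C. Thiele. Quantum signal processing and nonlinear Fourier analysis. *Rev. Mat. Complut.*, 2024.
- B. Balle, X. Carreras, F. Luque, A. Quattoni. Spectral learning of weighted automata. *Machine Learning*, 2014.
- A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.
- R. Blume-Kohout et al. Demonstration of qubit operations below a rigorous fault tolerance threshold with gate set tomography. *Nature Communications*, 2017.
- P. Borwein, T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. AMS*, 2006.
- F. Chen, S. Mei, Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.
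- X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. FOCS, 2016.
- J. Helsen et al. Estimating gate-set properties from random sequences. arXiv:2110.13178, 2021.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- H.-Y. Huang, S. Flammia, J. Preskill. Foundations for learning from noisy quantum experiments. arXiv:2204.13691, 2022.
- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.
- B. Kleiner. A new proof of Gromov's theorem on groups of polynomial growth. *JAMS*, 2010.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- C. Moore, J. Crutchfield. Quantum automata and quantum grammars. *Theoretical Computer Science*, 2000.
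- J. Nöller, N. Miklin, M. Kliesch, M. Gachechiladze. Classical certification of quantum gates under the dimension assumption. arXiv:2401.17006, 2024.
- R. Rivest, R. Schapire. Diversity-based inference of finite automata. *JACM*, 1994.
- D. Ron, R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 1997.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO, 2019.

## A Technical tools

**Lemma A.1 (Tropp, 2012, Theorem 1.1).** *Let $W_1,\dots,W_n$ be i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $B$. For $\eta\in(0,1)$,*
$$\Pr\Big(\Big\|\frac1n\sum_iW_i-I\Big\|>\eta\Big)\le2D\,e^{-n\eta^2/(3B)}.$$

**Lemma A.2 (Vershynin, 2018, Theorem 4.4.5).** *An $n\times n$ matrix with independent centered entries in $[-2,2]$ has norm at most $C(\sqrt n+\sqrt{\log(2/\delta)})$ with probability at least $1-\delta$, where $C$ is an absolute constant.*

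## B Proofs for Section 3

### B.1 Proof of Lemma 2 and Theorem 1

A word from $\mu_N$ is empty with probability $p$. Otherwise it is a word from $\mu_N$ followed by an independent uniform letter. Together with $T_aT_a^\top\preceq I$, this gives
$$p\beta\beta^\top+\frac{1-p}{A}\sum_aT_a\Lambda T_a^\top\preceq\Lambda. \tag{1}$$

Put $b=\Lambda^{-1/2}\beta$ and $W_a=\Lambda^{-1/2}T_a\Lambda T_a^\top\Lambda^{-1/2}$. Each $W_a$ is positive definite, and
$$\log\det W_a=2\log|\det T_a|\ge-2\kappa.$$
Conjugating (1) by $\Lambda^{-1/2}$ and taking traces gives
$$\frac1A\sum_a\operatorname{tr}W_a\le\frac{D-p\|b\|^2}{1-p}=D+\frac{D-\|b\|^2}{N}.$$
Write the eigenvalues of $W_a$ as $e^{x_{a,1}},\dots,e^{x_{a,D}}$. The last two displays imply
$$\frac1A\sum_{a,i}\big(e^{x_{a,i}}-1-x_{a,i}\big)\le\frac{D-\|b\|^2}{N}+2\kappa=\frac{D_N-\|b\|^2}{N}. \tag{2}$$

Every term on the left is nonnegative. Hence $\|b\|^2\le D_N$, which is the first claim of the lemma. Since $e^x-1-x\ge x^2/2$ for $x\ge0$, inequality (2) also gives
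$$x_{a,i}\le\sigma:=\sqrt{2AD_N/N}\qquad\text{for all }a,i.$$
This is the second claim.

Applying the second claim once per letter gives
$$T_w\beta\beta^\top T_w^\top\preceq D_Ne^{\sigma|w|}\Lambda .$$
Evaluate both quadratic forms at $\alpha$ and let $\lambda\to0$. This proves Theorem 1. ∎

### B.2 Proof of Theorem 3

Fix a $\rho$-net of size $\mathcal N(\rho)$. For the function $g$ of a model in the net, put
$$e(g)=\mathbb E_{u\sim\mu_N}(g(u)-f(u))^2,\qquad Z_i(g)=(g(u_i)-y_i)^2-(f(u_i)-y_i)^2.$$
Then $|Z_i|\le4$, $\mathbb EZ_i=e(g)$ and $\mathbb EZ_i^2\le16e(g)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\mathbb E\exp(-Z_i/32)\le\exp(-e(g)/64).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $g$ in the net satisfies
$$n\,e(g)\le2\sum_iZ_i(g)+64\log(\mathcal N(\rho)/\delta). \tag{3}$$
With probability at least $1-\delta$ we also have $\sum_i(|u_i|+2)\le n(N+2)/\delta$. Assume both events hold.

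Let $g$ come from a net point within $\rho$ of $\widehat M$. Replacing one factor of the product at a time shows that
$$|g(u)-f^{\widehat M}(u)|\le R\rho(|u|+2)\qquad\text{for all }u. \tag{4}$$
The training loss of $\widehat M$ is at most that of $M^\star$, so
$$\sum_iZ_i(g)\le4R\rho\sum_i(|u_i|+2)\le4.$$
By (3), $e(g)\le(8+64\log(\mathcal N(\rho)/\delta))/n$.

The difference $g-f$ is computed by a direct sum of two models. This sum has dimension $2D$ and dissipation at most $2/(AL^2)$, so Theorem 1 applies with $D_N=6D$. For $|w|\le L$ it gives
$$(g(w)-f(w))^2\le6De^{\sqrt{12}}\,e(g).$$
For the same words, (4) gives $|g(w)-f^{\widehat M}(w)|\le1/n$. The triangle inequality completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

**Step 1: the good event.** Let $X$ and $Y$ be the $D\times n$ matrices with columns $T_{u_j}\beta/\sqrt n$ and $T_{v_i}^\top\alpha/\sqrt n$, respectively. Both have norm at most one. Given the words, the arrays measured by the algorithm have means
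$$H=Y^\top X,\qquad H_a=Y^\top T_aX,\qquad h=Y^\top\beta,\qquad g=X^\top\alpha.$$
By Lemma A.2, Hoeffding's inequality and the choice of $n$, with probability at least $1-\delta/3$,
$$\|\widehat H-H\|,\quad\max_a\|\widehat H_a-H_a\|,\quad\|\hat h-h\|,\quad\|\hat g-g\|\quad\le\ \xi. \tag{5}$$

Define $P=XX^\top+\xi^2I$ and $Q=YY^\top+\xi^2I$. Let $\Lambda$ be as in Lemma 2 with $\lambda=\xi^2$. The matrices
$$\Lambda^{-1/2}\big(T_{u_j}\beta\beta^\top T_{u_j}^\top+\xi^2I\big)\Lambda^{-1/2}$$
have mean $I$ and norm at most $2/\xi^2$. Lemma A.1 with $\eta=1/(8L)$ shows that, with probability at least $1-\delta/6$,
$$e^{-1/(4L)}\Lambda\preceq P\preceq e^{1/(4L)}\Lambda.$$
In Lemma 2 we may take $D_N=3D$, so its exponent is $\sqrt6/L$. Therefore
$$T_aPT_a^\top\preceq e^{3/L}P,\qquad\beta\beta^\top\preceq4DP. \tag{6}$$
The law $\mu_N$ is invariant under reversal. The same argument for the transposed model gives, with the same probability,
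$$T_a^\top QT_a\preceq e^{3/L}Q,\qquad\alpha\alpha^\top\preceq4DQ. \tag{7}$$

With probability at least $1-\delta/3$, every experiment has length at most $2(N+1)\log(6n/\delta)+1$. Assume all these events hold. The claims on length and running time follow, and the rest of the proof is deterministic.

**Step 2: approximate solutions of small norm.** Put
$$S_a=X^\top P^{-1}T_aX,\qquad b=X^\top P^{-1}\beta.$$
We have $\|P^{-1/2}X\|\le1$. By (6), $\|P^{-1/2}T_aX\|\le e^{3/(2L)}$ and $\|P^{-1/2}\beta\|\le2\sqrt D$. Thus
$$\|S_a\|\le e^{3/(2L)}\le2,\qquad\|b\|\le2\sqrt D.$$
Since $I-XX^\top P^{-1}=\xi^2P^{-1}$ and $\|P^{-1/2}\|\le1/\xi$, we also have
$$\|T_aX-XS_a\|\le2\xi,\qquad\|\beta-Xb\|\le2\sqrt D\,\xi.$$
Multiplying by $Y^\top$ and using (5) gives
$$\|\widehat H_a-\widehat HS_a\|\le5\xi,\qquad\|\hat h-\widehat Hb\|\le5\sqrt D\,\xi. \tag{8}$$

**Step 3: truncation preserves stability.** The matrices $K\widehat H$ and $\widehat HK$ are orthogonal projections. Moreover, $\|K\|\le1/\tau$ and $\|(I-\widehat HK)\widehat H\|\le\tau$. Applying $K$ to the differences in (8) gives
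$$\|\widehat T_a\|\le e^{3/(2L)}+\frac1{2L}\le e^{2/L}\le2,\qquad\|\hat\beta\|\le3\sqrt D. \tag{9}$$
Applying $I-\widehat HK$ instead gives
$$\|\widehat H_a-\widehat H\widehat T_a\|\le2\tau+5\xi,\qquad\|\hat h-\widehat H\hat\beta\|\le\sqrt D\,(2\tau+5\xi). \tag{10}$$

**Step 4: error propagation.** Let $\|z\|_Q=(z^\top Qz)^{1/2}$, so that $\|z\|_Q\le\|Y^\top z\|+\xi\|z\|$. From (5), (9), (10) and $\tau\ge30\xi$, for every $c\in\mathbb R^n$,
$$\|(X\widehat T_a-T_aX)c\|_Q\le(2\tau+11\xi)\|c\|\le3\tau\|c\|,$$
$$\|X\hat\beta-\beta\|_Q\le\sqrt D\,(2\tau+13\xi)\le3\sqrt D\,\tau.$$

Fix $w=a_1\cdots a_t$ with $t\le L$. Define
$$c_i=\widehat T_{a_1\cdots a_i}\hat\beta,\qquad z_i=Xc_i-T_{a_1\cdots a_i}\beta.$$
By (9), $\|c_i\|\le3\sqrt D\,e^{2i/L}$. The errors satisfy
$$z_i=T_{a_i}z_{i-1}+(X\widehat T_{a_i}-T_{a_i}X)c_{i-1}.$$
By (7), each $T_a$ expands $\|\cdot\|_Q$ by at most $e^{2/L}$. Induction therefore gives
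$$\|z_i\|_Q\le9\sqrt D\,\tau(i+1)e^{2i/L}.$$
The second part of (7) gives $|\alpha^\top z_t|\le2\sqrt D\|z_t\|_Q$. Hence
$$\begin{aligned}|\hat f(w)-f(w)|&=|(\hat g-g)^\top c_t+\alpha^\top z_t|\\&\le3e^2\sqrt D\,\xi+18e^2D\tau(L+1)\le2000DL^2\xi=\varepsilon .\end{aligned}$$

Finally, $\operatorname{rank}H\le D$ and $\tau>\xi$ imply $\operatorname{rank}K\le D$. Every $c_i$ lies in the range of $K$, so the output can be restricted to that subspace. ∎

### C.2 Proof of Theorem 5

Set
$$t=\frac{DL^2}{2^{15}k^7},\qquad s=\frac{8k^{5/2}}L,\qquad c=\sqrt{1-s^2},\qquad\Delta=\Big\lfloor\frac D{12k^2}\Big\rfloor.$$
The hypotheses imply $k\ge2$, $s\le1/(4\sqrt k)$, and $\Delta\ge\max\{1,D/(24k^2)\}$.

**The ladder.** Work in $\mathbb C^{k+1}$ with basis $e_0,\dots,e_k$. Draw $z_1,\dots,z_k$ independently and uniformly from the unit circle, and put $Z=\operatorname{diag}(1,z_1,\dots,z_k)$.

For $j\in[k]$ and $a\in\{1,2,3\}$, let $G_{j,a}$ act on coordinates $(j-1,j)$ by
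$$\begin{pmatrix}c&-s\bar\omega\\ s\omega&c\end{pmatrix},\qquad\omega=e^{2\pi\mathrm i a/3},$$
and fix the other coordinates. Let $G_{j,4}=I$. A *pulse on link $j$* applies the unitary $ZG_{j,a}$ for some letter $a$. A *sweep* is one pulse on each of the links $1,\dots,k$, in order.

**Lemma C.1 (Driving without the phases).** *Fix $r$ links and letters independently of the phases. The state $\psi_r$ reached from $e_0$ by these pulses satisfies*
$$\mathbb E|\psi_r(k)|^2\le\binom rk s^{2k}.$$

*Proof.* The state $\psi_i$ after $i$ pulses is a polynomial in $z_1,\dots,z_k$. For $1\le j\le k$, let $\psi_i^j$ be its value after setting $z_j=\dots=z_k=0$, and put $\psi_i^{k+1}=\psi_i$. Positive powers of a uniform phase have mean zero, so
$$\psi_i^j=\mathbb E[\psi_i\mid z_1,\dots,z_{j-1}].$$
The initial state is $e_0$ and each pulse ends with $Z$. Hence $\psi_i^j$ is supported on the coordinates below $j$.

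Define $F_j(i)=1-\mathbb E\|\psi_i^j\|^2$ for $j\ge1$, and $F_0(i)=1$. For $1\le j\le k$, orthogonality of conditional expectations gives
$$\mathbb E|\psi_i^{j+1}(j)|^2\le\mathbb E\|\psi_i^{j+1}-\psi_i^j\|^2=\mathbb E\|\psi_i^{j+1}\|^2-\mathbb E\|\psi_i^j\|^2\le F_j(i). \tag{11}$$
The resulting bound $\mathbb E|\psi_i^{j+1}(j)|^2\le F_j(i)$ also holds trivially for $j=0$.

To obtain $\psi_{i+1}^j$ from $\psi_i^j$, one applies a rotation, deletes the coordinates $j,\dots,k$, and changes the remaining phases. Only a rotation on link $j$ moves mass to a deleted coordinate. The squared norm therefore falls by at most $s^2|\psi_i^j(j-1)|^2$. By (11),
$$F_j(i+1)\le F_j(i)+s^2F_{j-1}(i).$$
Since $F_j(0)=0$ for $j\ge1$, Pascal's rule gives $F_j(i)\le\binom ijs^{2j}$. Now apply (11) with $j=k$. ∎

**Lemma C.2 (Driving with the phases).** *For every choice of phases, some sequence of at most $4k^{3/2}/s$ sweeps takes $e_0$ to a state $\psi$ with $|\psi(k)|\ge1/2$.*

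*Proof.* Proceed in stages $j=1,\dots,k$. In stage $j$, use letter 4 on every link except $j$. The norm of $(\psi(j-1),\psi(j))$ is constant during this stage. Normalize this pair to a unit vector $(x,y)$. Initially $y=0$, and $Z$ changes only phases.

At each pulse on link $j$, choose $\omega$ so that the angle between $\omega x$ and $y$ is at most $\pi/3$. Any choice works if $y=0$. Then
$$|s\omega x+cy|\ge c|y|+\frac s2|x|\ge|y|-s^2+\frac s2|x|.$$
While $|x|\ge k^{-1/2}$, each sweep increases $|y|$ by at least $s/(4\sqrt k)$. After at most $4\sqrt k/s$ sweeps we therefore have $|y|^2>1-1/k$, and we end the stage. After all $k$ stages,
$$|\psi(k)|^2\ge(1-1/k)^k\ge1/4.\qquad∎$$

**The delay device.** Draw a password $\theta\in[4]^k$ uniformly and independently of the phases. The device has states $p_j$, $q_j$ and $d_{j,i}$ for $j\in[k]$ and $i\in[\Delta]$. Write $p_{k+1}=q_1$ and $q_{k+1}=p_1$. A letter $a$ acts by the following map $\sigma_a$:

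- $q_j\mapsto q_{j+1}$, and $d_{j,i}\mapsto d_{j,i+1}$ for $i<\Delta$;
- if $a=\theta_j$, then $p_j\mapsto p_{j+1}$ and $d_{j,\Delta}\mapsto d_{j,1}$;
- if $a\ne\theta_j$, then $p_j\mapsto d_{j,1}$ and $d_{j,\Delta}\mapsto p_{j+1}$.

Each $\sigma_a$ is a permutation. A passage from $p_1$ to $q_1$ either reads $\theta$ consecutively or takes more than $\Delta$ letters.

**The hard instance.** On the tensor product of the device and the ladder, define the unitary
$$U_a(e_x\otimes\psi)=\begin{cases}e_{\sigma_a(x)}\otimes ZG_{j,a}\psi&\text{if }x=q_j,\\ e_{\sigma_a(x)}\otimes\psi&\text{otherwise.}\end{cases}$$
This space has real dimension $2(k+1)k(\Delta+2)\le12k^2\Delta\le D$. Regard the $U_a$ as orthogonal matrices and pad them with an identity block to dimension $D$. Set $\beta=e_{p_1}\otimes e_0$.

Starting from $p_1$, the password followed by any $k$ letters performs one sweep and returns to $p_1$. By Lemma C.2, some word $w^\star$ of length at most $2k\cdot4k^{3/2}/s=L$ produces an amplitude of modulus at least $1/2$ at $e_{p_1}\otimes e_k$.

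Let $\alpha=\frac12\zeta\,e_{p_1}\otimes e_k$, where the unit scalar $\zeta$ is the phase of this amplitude. The resulting orthogonal automaton computes $f(u)=\operatorname{Re}\langle\alpha,U_u\beta\rangle$ and satisfies
$$|f|\le1/2,\qquad f(w^\star)\ge1/4. \tag{12}$$

Now fix a word $u$ with $|u|\le t$. It contains $\theta$ as a substring with probability at most $t4^{-k}$. If it does not, the ladder receives $r\le kt/\Delta$ pulses, whose links and letters depend only on $u$ and $\theta$. Lemma C.1 bounds the expected squared amplitude at level $k$ by
$$\binom rks^{2k}\le\Big(\frac{ets^2}{\Delta}\Big)^k\le\Big(\frac{1536e}{2^{15}}\Big)^k\le4^{-k}.$$
Since $t+1\le DL^2\le2^k$, averaging over the password and phases gives
$$\mathbb Ef(u)^2\le\tfrac14(t+1)4^{-k}\le\tfrac14\,2^{-k}. \tag{13}$$

**Adding dissipation.** For part (2), multiply every transition matrix by $e^{-k/t}$. The dissipation becomes $Dk/t=2^{15}k^8/L^2$, and $f(u)$ is multiplied by $e^{-k|u|/t}$. Words longer than $t$ now have $f(u)^2\le e^{-2k}/4$, so (13) holds for every word. Also $kL/t=2^{15}k^8/(DL)\le1/2$, so (12) gives $f(w^\star)\ge1/8$.

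**Reduction to testing.** Let observations take values in $\{-1,1\}$. Suppose the learner makes at most $n$ experiments. Write $\mathbb P_f$ for the law of its transcript on a hard instance. Write $\mathbb P_0$ for the law on an orthogonal automaton with $\alpha=0$.

An experiment on $u$ contributes $-\frac12\log(1-f(u)^2)\le f(u)^2$ to $\operatorname{KL}(\mathbb P_0\|\mathbb P_f)$. Under $\mathbb P_0$, the submitted words are independent of the random hard instance. The chain rule and (13) give, in both parts,
$$\mathbb E\operatorname{KL}(\mathbb P_0\|\mathbb P_f)\le n\,2^{-k}/4.$$

The event $\max_{|w|\le L}|\hat f(w)|\le1/20$ has probability at least $2/3$ under $\mathbb P_0$. It has probability at most $1/3$ under every $\mathbb P_f$, because $f(w^\star)\ge1/8>2/20$. By Pinsker's inequality, each divergence is at least $2/9$. Hence $n\ge\frac89\,2^k\ge2^{k-1}$. ∎

## D Proofs for Section 5

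**Upper bounds in Corollary 6.** Hermitian $d\times d$ matrices with the Frobenius inner product form a real Euclidean space of dimension $D=d^2$. The maps $T_a(X)=U_aXU_a^\dagger$ are orthogonal. With $\beta=\varrho$ and $\alpha=E$, a gate set is an orthogonal automaton with $R=\sqrt d$. Theorem 4 therefore applies.

The model is a Lipschitz function of $O(Ad^2)$ bounded real parameters, since $\|T_a-T_a'\|\le2\|U_a-U_a'\|$. Thus $\log\mathcal N(\rho)=O(Ad^2\log(2d/\rho))$, and Theorem 3 gives the stated number of shots.

**Lower bound in Corollary 6.** Take an orthogonal automaton with $\|\beta\|=1$ and $\|\alpha\|\le1$, as in Appendix C.2. Add a basis vector $e_*$ that all gates fix. Prepare the state $(e_*+\beta)/\sqrt2$ and use the effect
$$E=\tfrac12\big(I+e_*\alpha^\top+\alpha e_*^\top\big).$$
This gate set has dimension $D+1$ and accepts $w$ with probability $(1+f(w))/2$. It reproduces the observations used in the proof of Theorem 5.

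**The remaining rows of Table 1.** A reflection $I-2vv^\top$ is Lipschitz in the unit vector $v$. With $r$ reflections per letter, this gives $\log\mathcal N(\rho)=O(ArD\log(2r/\rho))$. For permutation automata with outputs in $[-1,1]$, take $D=S$ and $R=\sqrt S$. There are $(S!)^A$ choices of transitions, so $\log\mathcal N(\rho)=O(AS\log(2S/\rho))$. Substituting these bounds into Theorem 3 gives the table. ∎
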